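# Optimal Coresets for Euclidean $k$-median and $k$-means in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In $k$-median ($z=1$) and $k$-means ($z=2$), a set of $k$ centers pays the $z$-th power of the distance from each data point to its nearest center. A coreset is a small weighted point set on which all choices of centers cost the same as on the data, up to a factor $1\pm\varepsilon$. The optimal coreset size in $\mathbb R^d$ was recently found for unrestricted $d$, but the published bounds leave polynomial gaps when $d$ is specified.

We determine the optimal size as a function of all three parameters. For all $k\ge2$ and $d\ge1$ it is
$$\tilde\Theta\Big(k\cdot\varepsilon^{-\max\{1,\,2d/(d+3)\}}\cdot\min\{\sqrt d,\ k^{1/(z+2)},\ \varepsilon^{-1}\}^{z}\Big),$$
where the hidden polylogarithmic factor does not depend on $d$. In particular:

- $k$-median has coresets of size $\tilde O(k\sqrt d/\varepsilon^2)$. This improves the $\tilde O(kd/\varepsilon^2)$ bound of Feldman and Langberg [STOC'11], and is optimal from $d=\log(1/\varepsilon)$ until the dimension-free bounds take over.
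- For $k$-means, $\tilde\Omega(kd/\varepsilon^2)$ points are necessary throughout the corresponding range.
- Below $d=\log(1/\varepsilon)$, the exponent of $1/\varepsilon$ is less than $2$, and our upper and lower bounds lose only polynomial factors in $d$.

The lower bounds allow the coreset to use arbitrary points and an additive offset.

## 1 Introduction

Center-based clustering summarizes a data set by a few representative locations. For a point set $P\subset\mathbb R^d$ with weights $w$ and a set $S$ of at most $k$ centers, the objective is
$$\mathrm{cost}(P,S)=\sum_{p\in P}w(p)\,\mathrm{dist}(p,S)^z,$$
with $z=1$ for $k$-median and $z=2$ for $k$-means. When $P$ is too large to store or transmit, one replaces it with a *coreset*, a small weighted set that has nearly the same cost for every $S$. The basic question is how small this set can be.

Cohen-Addad, Larsen, Saulpic and Schwiegelshohn [CLSS22] proved that $\Omega(k\varepsilon^{-2})$ points are needed in dimension $\Theta(k\varepsilon^{-2})$, and conjectured that this many suffice. Later work refuted the conjecture and settled the question for unrestricted dimension [CLS+22, HLW24, HHLX26, PSS26].

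Data, however, comes with a dimension. The dimension-free upper bounds are blind to it, and the matching instances use at least of the order of
$$d^*=\min\{k^{2/(z+2)},\varepsilon^{-2}\}$$
coordinates. Below $d^*$, the published bounds are $\tilde O(kd\varepsilon^{-2})$ [FL11, CSS21] and $\Omega(kd+k/\varepsilon)$ [HHHW23]. The latter paper asks for the tight size. We answer this question for every $d$, including dimensions that grow with $k$ and $1/\varepsilon$.

### 1.1 Our Results

| Dimension | Earlier upper bound | Earlier lower bound | Optimal size |
|---|---|---|---|
| $d\in\{2,3\}$ | $k\varepsilon^{-2}$ | $k\varepsilon^{-1}$ | $k\varepsilon^{-1}$ |
| $3\le d\le\log\frac1\varepsilon$ | $k\varepsilon^{-2}$ | $k\varepsilon^{-1}$ | $k\varepsilon^{-2d/(d+3)}$ |
| $\log\frac1\varepsilon\le d\le d^*$, $k$-median | $kd\varepsilon^{-2}$ | $kd+k\varepsilon^{-1}$ | $k\sqrt d\,\varepsilon^{-2}$ |
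| $\log\frac1\varepsilon\le d\le d^*$, $k$-means | $kd\varepsilon^{-2}$ | $kd+k\varepsilon^{-1}$ | $kd\varepsilon^{-2}$ |

*Table 1: Coreset sizes up to polylogarithmic factors. The earlier bounds are from [FL11, CSS21, HHHW23].*

Let $m_z(k,\varepsilon,d)$ be the worst-case size of a smallest $\varepsilon$-coreset in $\mathbb R^d$. Throughout, $z\in\{1,2\}$, $k\ge2$, and $\varepsilon$ is below a sufficiently small absolute constant. Put
$$\Phi=k\cdot\varepsilon^{-\max\{1,\,2d/(d+3)\}}\cdot\min\{d,d^*\}^{z/2}.$$

**Theorem 1.** *There is an absolute constant $C$ such that, for all $k$, $\varepsilon$ and $d\ge1$,*
$$\Phi/\log^C(1/\varepsilon)\ \le\ m_z(k,\varepsilon,d)\ \le\ \Phi\cdot\log^C(k/\varepsilon).$$

Thus the size conjectured in [CLSS22] is correct, up to logarithms, when $d$ is about $\log(1/\varepsilon)$. Theorem 1 combines the known dimension-free upper bound with the following three results.

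**Theorem 2.** *Some input in $\mathbb R^d$ has no $\varepsilon$-coreset with fewer than $\Phi/\log^{O(1)}(1/\varepsilon)$ points, even if arbitrary points of $\mathbb R^d$ and an offset are allowed.*

**Theorem 3.** *Every input in $\mathbb R^d$ has an $\varepsilon$-coreset of size $k\,d^{z/2}\varepsilon^{-2}\log^{O(1)}(kd/\varepsilon)$.*

**Theorem 4.** *For $d\ge3$, every input in $\mathbb R^d$ has an $\varepsilon$-coreset of size $k\,\varepsilon^{-2d/(d+3)}(d\log(k/\varepsilon))^{O(1)}$.*

The coresets of Theorems 3 and 4 are subsets of the input and use no offset. The new case of Theorem 3 is $z=1$. In Theorem 4 the polynomial dependence on $d$ is essential, since a factor $2^{\Theta(d)}$ would cancel the gain over $\varepsilon^{-2}$ at $d\approx\sqrt{\log(1/\varepsilon)}$.

Our results concern size only. In particular, the proof of Theorem 4 does not give a polynomial-time algorithm.

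### 1.2 Overview of our Techniques

**Lower Bounds.** Place two centers on a line through the origin with direction $\theta$, and differentiate the cost once in the position of each center. Only points on the bisector contribute. If we parametrize the pair by its midpoint and the product of its two positions, each point $x$ contributes with an amplitude $a(x)$ that does not depend on $\theta$. Hence a coreset must preserve the functions $a(x)g(\langle\theta,x\rangle)$, and with them certain Fourier coefficients. This identity is exact on all of $\mathbb R^d$, which lets us treat $k$-median and non-input points at little extra cost.

In low dimension, Plancherel's theorem finishes the argument. In higher dimension, each center can test about $d$ clusters with independent signs, which produces the factor $d^{z/2}$.

**Upper Bound in High Dimension.** We use chaining. At relative precision $\alpha$, the solutions have a net of logarithmic size about $k\min\{d,\alpha^{-2}\}$. Once the cost of each point's reference center is subtracted, the variance of a link at this precision is proportional to $\alpha^{2-z}$. The product of the two quantities is at most $kd^{z/2}$.

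**Upper Bound in Low Dimension.** We divide the points into small groups and resample each group while preserving its weight and mean. The error then depends only on how far the cost function is from being affine on each group. Locally, the cost is a difference of two convex functions. We show that one grouping works for all convex Lipschitz functions simultaneously, with constants independent of $d$.

## 2 Related Work

Early geometric constructions had size exponential in $d$, but give $O(k/\varepsilon)$ for $k$-median on the line [HK07]. Sampling made the dependence on $d$ linear [FL11, CSS21], and dimension reduction removed it [SW18]. The bound $\tilde O(k\varepsilon^{-2-z})$ is due to [CLSS22], and $\tilde O(k^{1+z/(z+2)}\varepsilon^{-2})$ to [CLS+22, HLW24].

For unrestricted $d$, Huang, Li and Wu [HLW24] matched the first of these bounds. The second was matched by Hu, Huang, Li and Xu [HHLX26] for subsets of the input, and by Prabhu, Schwiegelshohn and Shyam [PSS26] for arbitrary points. The case $k=1$ behaves differently [HHHW23, AS24].

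We borrow several ideas. Combining distant copies of a subinstance is standard [BBH+20, CLSS22]. Clusters at scaled basis vectors, tested by shared centers, come from [HLW24]. Both [HHLX26] and [PSS26] replace the points of that instance by clouds, and [PSS26] also uses localization and Fourier analysis to handle arbitrary points. For $z=2$, Lemma 1 is a form of the familiar relation between hinge functions and the Radon transform; see [OWSS20].

Our nets and chaining follow [CLSS22], with the centering used in [CSS21, CLS+22, HLW24]. The exponent $2d/(d+3)$ is the one that governs the approximation of zonoids by zonotopes. There, the lower bound uses harmonic analysis [BLM89] and the upper bound uses discrepancy [Mat96]. Lemma 9 combines the reweighting method of Chazelle and Welzl [CW89] with the covering argument of Dudley and Bronshtein [Dud74, Bro76]. Sampling vertices of a moment polytope also appears in [HHLX26].

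### 2.1 Roadmap

Sections 4 and 5 prove Theorem 2. Section 6 proves Theorems 3 and 4, and deduces Theorem 1.

## 3 Preliminaries

All point sets are finite and have nonnegative weights. A *solution* is a nonempty set of at most $k$ points of $\mathbb R^d$, and $\mathrm{cost}(x,S)=\mathrm{dist}(x,S)^z$.

**Definition 1.** A weighted set $\Omega\subset\mathbb R^d$ is an *$\varepsilon$-coreset of $P$ with offset $\Delta$* if every solution $S$ satisfies
$$|\mathrm{cost}(P,S)-\mathrm{cost}(\Omega,S)-\Delta|\le\varepsilon\,\mathrm{cost}(P,S).$$

Logarithms are binary and $\ell=\log(1/\varepsilon)$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $C$ denotes a sufficiently large absolute constant. In Sections 4 and 5, $\lessapprox$ hides a factor $\ell^{O(1)}$. We write $t_+=\max\{t,0\}$ and $\|g\|_{H^2}^2=\int(|g|^2+|g'|^2+|g''|^2)$.

We use two results from the literature.

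**Theorem A** ([CLSS22, CLS+22, HLW24]). *In any dimension, $\varepsilon$-coresets of size $k\varepsilon^{-2}(d^*)^{z/2}\log^{O(1)}(k/\varepsilon)$ exist.*

**Theorem B** ([NN19]). *For every set $X$ of $n\ge2$ points in $\mathbb R^d$ and $0<\alpha<1$, there is a map $f$ from $\mathbb R^d$ to a Euclidean space of dimension $O(\alpha^{-2}\log n)$ such that $\|x-y\|\le\|f(x)-f(y)\|\le(1+\alpha)\|x-y\|$ for all $x\in X$ and $y\in\mathbb R^d$.*

We also use Hoeffding's inequality and its standard consequence: for independent uniform signs $\sigma$ and a finite set of vectors $V$,
$$\mathbb E\max_{v\in V}|\langle\sigma,v\rangle|\lesssim\sqrt{\log(2|V|)}\cdot\max_{v\in V}\|v\|.\tag{1}$$

## 4 Lower Bounds in Low Dimension

### 4.1 Technical lemmas

**Lemma 1.** *For every $R\ge1$ there is a function $a(x)\asymp R(R+\|x\|)^{z-2}$ on $\mathbb R^d$ with the following property. Let $g:\mathbb R\to\mathbb C$ be smooth and supported in $[-11,11]$. Then there is a complex measure $\Lambda$ on the pairs $(\tau_1,\tau_2)$ with $|\tau_1+R|,|\tau_2-R|\le23$, of total mass zero and total variation $\lesssim\|g\|_{H^2}$, such that for all $x$ and all unit vectors $\theta$,*
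$$\int\mathrm{cost}(x,\{\tau_1\theta,\tau_2\theta\})\,d\Lambda=a(x)\,g(\langle\theta,x\rangle).$$

*Proof.* Fix a nonzero smooth $\beta_0\ge0$ supported in $[0,1]$, and let $\beta(\kappa)=\beta_0((\kappa-R^2)/R)$. Define
$$\Gamma(\tau_1,\tau_2)=-g\Big(\frac{\tau_1+\tau_2}2\Big)\,\beta(-\tau_1\tau_2)$$
for $\tau_1<0<\tau_2$, and $\Gamma=0$ elsewhere. Let $\Lambda$ have density $\partial_1\partial_2\Gamma$.

With $t=(\tau_1+\tau_2)/2$ and $\kappa=-\tau_1\tau_2$, we have $\tau_{1,2}=t\mp\sqrt{t^2+\kappa}$. So $\Gamma$ is smooth, has compact support in the stated square, and $\Lambda$ has mass zero. On this square, the derivatives of $\beta(-\tau_1\tau_2)$ of order at most two are $O(1)$. This bounds the total variation.

Let $s=\langle\theta,x\rangle$ and $f(\tau)=(\|x\|^2-2\tau s+\tau^2)^{z/2}$. The cost is $\min\{f(\tau_1),f(\tau_2)\}$. It is locally Lipschitz, and for $\tau_1<\tau_2$ its derivative in $\tau_2$ is $f'(\tau_2)\mathbf 1[\tau_1<2s-\tau_2]$ almost everywhere. Integrating by parts in $\tau_2$ and then integrating over $\tau_1$ gives
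$$\int\min\{f(\tau_1),f(\tau_2)\}\,d\Lambda=-\int f'(\tau_2)\,\Gamma(2s-\tau_2,\tau_2)\,d\tau_2 .$$
Substitute $\kappa=\tau_2^2-2s\tau_2$, which increases from $0$ to $\infty$ on the relevant range $\tau_2>\max\{0,2s\}$. Since $f(\tau_2)=(\|x\|^2+\kappa)^{z/2}$, the integral equals $g(s)a(x)$, where
$$a(x)=\frac z2\int\beta(\kappa)(\|x\|^2+\kappa)^{z/2-1}d\kappa\asymp R(R+\|x\|)^{z-2}.\qquad\square$$

All our subinstances have the following property.

**Definition 2.** Let $K\ge2N$. A weighted set $P$ is *$(N,K,m)$-hard* if there are $B,\varrho>0$ for which the following holds. Call a set of centers $S$ *admissible* if $|S|\le K$, all its centers have norm at most $\varrho$, and $\mathrm{cost}(P,S)\le B$. Then:

1. Some admissible $S_0$ with $|S_0|\le N$ has cost at most $BN/K$.
2. For every weighted $\Omega\subset\mathbb R^d$ with fewer than $m$ points, the error $\mathrm{cost}(P,S)-\mathrm{cost}(\Omega,S)$ varies by more than $\eta:=7\varepsilon B$ over the admissible $S$.

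We verify the second condition by contradiction. Suppose the error of $\Omega$ varies by at most $\eta$. Let $\nu$ be the signed measure $P-\Omega$, and write
$$[f]=\sum_{x\in\Omega}w(x)a(x)f(x).$$
If the solutions in Lemma 1 are admissible, then, because $\Lambda$ has mass zero,
$$\Big|\int a(x)g(\langle\theta,x\rangle)\,d\nu\Big|\lesssim\eta\|g\|_{H^2}.\tag{2}$$

Next, suppose $S\subseteq S'$ are admissible, have the same cost on $P$, and $S$ has a center of norm at most $R$. Passing from $S$ to $S'$ lowers the cost of $\Omega$ by at most $\eta$. Since $\mathrm{dist}(x,S)\le R+\|x\|$, it follows that
$$\big[\mathrm{dist}(x,S)^2-\mathrm{dist}(x,S')^2\big]\lesssim R\eta.\tag{3}$$

We fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-10,10]$ and is supported in $[-11,11]$.

### 4.2 Two subinstances for the case $k=2$

The first subinstance is a variant of the exponentially spaced instance of [HHHW23].

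**Lemma 2.** *For every $d$, there is a $(1,2,n)$-hard set in $\mathbb R^d$ with $n=\lfloor1/(70\varepsilon)\rfloor$.*

*Proof.* Give the point $4^je_1$ weight $4^{-jz}/n$, for $j=1,\dots,n$. Take $S_0=\{0\}$, $B=2$ and $\varrho=4^{n+1}$.

If $|\Omega|<n$, some interval $[\frac34 4^j,\frac54 4^j]$ contains the first coordinate of no point of $\Omega$. Consider $\{0,t4^je_1\}$ for $t\in[\frac32,\frac52]$. No point of $\Omega$ switches between the two centers, so the cost of $\Omega$ is convex in $t$.

Now take the second difference of the cost of $P$ at $t=\frac32,2,\frac52$. Point $j$ contributes $-(1-2^{-z})/n$, and earlier points contribute zero. Later points contribute zero if $z=1$, and at most $1/(30n)$ in total if $z=2$. So the error has second difference below $-0.4/n$, and it varies by more than $0.2/n\ge14\varepsilon=\eta$. $\square$

**Lemma 3.** *For every $d$, there is a $(1,2,m)$-hard set in $\mathbb R^d$ with $m\gtrapprox\varepsilon^{-2d/(d+3)}$.*

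*Proof.* Let $d'=\min\{d,\lceil\ell\rceil\}$, and let $x'$ denote the first $d'$ coordinates of $x$. Let $n\le\varepsilon^{-2}$, $r=1/(2\sqrt{d'})$ and $\delta=rn^{-1/d'}$. By comparing volumes, the ball of radius $r$ in $\mathbb R^{d'}$ contains $n$ points at pairwise distance at least $\delta$. These form $P$, each with weight $1/n$. Take $R=1$, $S_0=\{0\}$, and large constants $B,\varrho$. Suppose that $|\Omega|<n/2$ and the error varies by at most $\eta$.

Apply (3) to $\{0\}\subset\{0,2r\theta\}$ for each $\theta\in\{\pm e_1,\dots,\pm e_{d'}\}$. If $\|x'\|>1$, then $\langle\theta,x\rangle>2r$ for one of these directions, and the squared distance of $x$ drops by at least $4r^2$. Hence $[\mathbf 1_{\|x'\|>1}]\lessapprox\eta$.

Restrict $a\nu$ to $\{\|x'\|\le1\}$ and let $\lambda$ be its image under $x\mapsto x'$. Apply (2) to $\chi g$ and use $\|g\|_\infty\lesssim\|g\|_{H^2}$. For every unit $\theta\in\mathbb R^{d'}$ and smooth $g$, we get
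$$\Big|\int g(\langle\theta,y\rangle)\,d\lambda(y)\Big|\lessapprox\eta\|g\|_{H^2}.$$
With $g=\chi$, this shows that the part of $\lambda$ coming from $\Omega$ has mass $\lessapprox1$. By Plancherel's theorem and duality, it also shows that $\hat\lambda(\xi)=\int e^{\mathrm i\langle\xi,y\rangle}d\lambda$ satisfies
$$\int_{\mathbb R}|\hat\lambda(\omega\theta)|^2(1+\omega^2)^{-2}d\omega\lessapprox\eta^2 .$$

Let $\xi\sim\mathcal N(0,W^2I_{d'})$ with $W=C\sqrt\ell/\delta$. The density $\pi$ of $\|\xi\|$ is a scaled chi density and satisfies $\pi(\omega)(1+\omega^2)^2\lesssim d'^2W^3$. The direction of $\xi$ is independent of its length, so
$$\mathbb E|\hat\lambda(\xi)|^2\lessapprox\eta^2W^3.$$

Let $U$ consist of the $y\in P$ with $\|x'-y\|\ge\delta/2$ for all $x\in\Omega$. Each $x$ excludes at most one $y$, so $|U|\ge n/2$. Put $\Psi(\xi)=\sum_{y\in U}e^{-\mathrm i\langle\xi,y\rangle}$. Since $\mathbb Ee^{\mathrm i\langle\xi,y\rangle}=e^{-W^2\|y\|^2/2}$, which is at most $\varepsilon^5$ for $\|y\|\ge\delta/2$, we have
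$$\mathbb E|\Psi|^2\le2n,\qquad\mathbb E\,\hat\lambda\Psi\gtrsim1 .$$
Cauchy–Schwarz gives $1\lessapprox\eta^2W^3n\lessapprox\varepsilon^2n^{1+3/d'}$. This fails for $n=\lfloor\varepsilon^{-2d'/(d'+3)}\ell^{-C}\rfloor$. Finally, if $d'<d$ then $\varepsilon^{-2d'/(d'+3)}\asymp\varepsilon^{-2}$. $\square$

### 4.3 Combining the subinstances

**Lemma 4.** *If $\mathbb R^d$ contains an $(N,K,m)$-hard set and $k\ge2K$, then $m_z(k,\varepsilon,d)\ge km/(8N)$.*

*Proof.* Enlarge $\varrho$ so that it also bounds the norms in $P$. Let $H=\lfloor k/(2N)\rfloor$ and $G=\lfloor k/(2K)\rfloor$, so that $1\le G\le H/2$. The input consists of $H$ translates of $P$ with origins $o_h=hTe_1$, where $T$ is large.

Suppose $\Omega$ is a coreset with fewer than $Hm/2$ points. Call $x\in\Omega$ *far* if its distance $D(x)$ to the nearest origin exceeds $T/4$. Assign every other point to the nearest copy.

We first show that far points are negligible. Start from the union of the translates of $S_0$. For $\theta\in\{\pm e_1,\dots,\pm e_d\}$, add the centers $o_h+\sqrt T\theta$ for all $h$. This uses at most $k$ centers and leaves the input cost unchanged, so the cost of $\Omega$ drops by at most $2\varepsilon HB$. A far point with nearest origin $o_h$ has $\langle\theta,x-o_h\rangle\ge D(x)/\sqrt d$ for some $\theta$. For this $\theta$ and large $T$, its cost drops by $\gtrsim\sqrt{T/d}\,D(x)^{z-1}$. Hence
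$$\sum_{x\text{ far}}w(x)D(x)^{z-1}\lesssim\varepsilon HBd^{3/2}/\sqrt T.\tag{4}$$

At least $G$ copies receive fewer than $m$ points. Form two solutions by using the two witnesses of hardness in $G$ such copies, always putting the larger error in the first solution, and using $S_0$ in all other copies. Each solution has at most $GK+HN\le k$ centers and cost at most $GB+HBN/K\le3GB$.

Points that are not far are served within their own copy. The cost of a far point differs between the two solutions by at most $4\varrho D(x)^{z-1}$. By (4), for large $T$ the two errors differ by more than $6\varepsilon GB$. No offset can be within $3\varepsilon GB$ of both, a contradiction. So every coreset has at least $Hm/2\ge km/(8N)$ points. $\square$

Lemmas 2–4, or a single copy when $k\le3$, yield
$$m_z(k,\varepsilon,d)\gtrapprox k\,\varepsilon^{-\max\{1,\,2d/(d+3)\}}.\tag{5}$$

## 5 Lower Bounds in High Dimension

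Let $N\ge23^2$ and $M\ge1$ be integers with $NM\le\varepsilon^{-2}$. Put $R=\sqrt N$, and let $J=2^{n_1}$ be the largest power of two not exceeding $N^{1+z/2}$. Let $q=\lceil6\ell\rceil$ and $n_2=\lceil4q\ell\rceil+1$.

Choose $NM$ points in the unit ball of $\mathbb R^{n_2}$ so that any two distinct multisets of $q$ of them have sums more than $1/2$ apart. Independent uniform points succeed with positive probability. Indeed, a fixed pair of multisets fails with probability at most $2^{-n_2}$, as one sees by conditioning on all points except one whose multiplicities differ, and there are at most $(NM)^{2q}<2^{n_2}$ pairs. In particular, the points are more than $1/2$ apart. Divide them into *clouds* $Y_1,\dots,Y_N$ of size $M$.

Assume $d\ge1+N+n_1+n_2$, and split the leading coordinates of $x$ as
$$(x_0,x^A,x^L,x^Y)\in\mathbb R\times\mathbb R^N\times\mathbb R^{n_1}\times\mathbb R^{n_2}.$$
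We identify each block with a subspace of $\mathbb R^d$. The set $P$ consists of the $n=NJM$ points
$$(0,\ Re_j,\ 20u,\ y),\qquad j\le N,\quad u\in\{\pm1\}^{n_1},\quad y\in Y_j,$$
each with weight $1/n$. We call $u$ the *label*.

**Lemma 5.** *There is an absolute constant $C_1$ such that $P$ is $(N,2J+1,n/2)$-hard whenever $NM\le\varepsilon^{-2}\ell^{-C_1}$.*

Take $\varrho=R(\sqrt{n_1}+2)$ and $B=C(R\sqrt{n_1})^z$. Every set of at most $2J+1$ centers of norm at most $\varrho$ is then admissible. The centers $Re_1,\dots,Re_N$ in the block $x^A$ have cost at most $(401n_1)^{z/2}\le BN/(2J+1)$, which is the first condition of hardness.

For the second, suppose that $|\Omega|<n/2$ and the error varies by at most $\eta\lessapprox\varepsilon R^z$. We reach a contradiction in three steps.

**Step One.** We show that little coreset weight lies in the wrong places. Let
$$X_u=\{x:u_tx^L_t\ge10\text{ for all }t\}.$$
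Apply (2) with $g=\chi$ along each label coordinate. These test functions vanish on $P$, so
$$\big[\mathbf 1_{x\notin\bigcup_uX_u}\big]\lessapprox\eta.\tag{6}$$

Call a unit vector $\theta$ *flat* if it is supported on the blocks $x^A,x^Y$ and $|\langle\theta,p\rangle|\le2$ for all $p\in P$. Given a flat vector $\theta_u$ for each label, let $\phi(x)=\max_u|\langle\theta_u,x\rangle|$. We claim that
$$[(\phi-2)_+]\lesssim\eta.\tag{7}$$
Let $S$ consist of one of the two points $\pm\sqrt{R^2-4R}\,e_0$, and obtain $S'$ by adding all $\pm R\theta_u$. The squared distance to the added centers is $\|x\|^2+R^2-2R\phi(x)$, so no point of $P$ becomes cheaper. For any $x$, one of the two choices of $S$ has $\mathrm{dist}(x,S)^2\ge\|x\|^2+R^2-4R$, and the squared distance then drops by at least $2R(\phi(x)-2)_+$. Adding (3) over both choices proves (7).

Since $1\le\chi(t)+(|t|-2)_+$, inequalities (2) and (7) give $[1]\lesssim R^{z-1}+\eta$. For $\sigma\in\{\pm1\}^N$, the vector $\sigma/R$ in the block $x^A$ is flat, and $x^A_j/R$ is half the difference of two of the corresponding linear forms. Using (7) again,
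$$\big[\,|x_j^A|/R\,\big]\lesssim R^{z-1}+\eta.\tag{8}$$

**Step Two.** We now bound Fourier coefficients for all labels at once. Let $\nu_u$ be the restriction of the measure $a(x-Ru)\,\nu$ to $X_u$. Note that $a(x-Ru)$ and $a(x)$ agree up to a factor $O(\sqrt{n_1})$. For flat vectors $\theta_u$ and $\omega\in\mathbb R$, we claim that
$$\Big|\sum_u\int e^{\mathrm i\omega\langle\theta_u,x\rangle}d\nu_u\Big|\lessapprox\eta(1+\omega^2).\tag{9}$$

Let $\Lambda$ be the measure from Lemma 1 for $g(t)=e^{\mathrm i\omega t}\chi(t)$, and put
$$S_\tau=\bigcup_u\{Ru+\tau_1\theta_u,\ Ru+\tau_2\theta_u\},\qquad T(x)=\int\mathrm{cost}(x,S_\tau)\,d\Lambda(\tau).$$
Then $|\int T\,d\nu|\lesssim\eta(1+\omega^2)$.

Call $x$ *good* if it lies in some $X_u$ and $\phi(x)\le4$. All input points are good. For $|t|\le2R$ we have
$$\|x-Ru-t\theta_u\|^2=\|x\|^2+R^2n_1+t^2-2R\langle u,x^L\rangle-2t\langle\theta_u,x\rangle .$$
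For a good $x\in X_u$, changing the label raises the fourth term by at least $40R$ and lowers the fifth by at most $32R$. So $x$ is served by a center with its own label, and Lemma 1 gives
$$T(x)=a(x-Ru)\,e^{\mathrm i\omega\langle\theta_u,x\rangle}.$$

Now let $x$ be arbitrary. As $\tau$ ranges over the support of $\Lambda$, the distance $\mathrm{dist}(x,S_\tau)$ varies by $O(1)$ and its square varies by $O(R+\phi(x))$. So $\mathrm{cost}(x,S_\tau)$ varies by $\lessapprox a(x)(1+\phi(x))$. For $z=1$, this uses the first bound when $\|x\|\le2\varrho$ and the second otherwise. Thus $|T(x)|\lessapprox(1+\omega^2)a(x)(1+\phi(x))$.

By (6) and (7), $[(1+\phi)\mathbf 1_{\text{not good}}]\lessapprox\eta$. Points that are not good therefore contribute $\lessapprox\eta(1+\omega^2)$ both to $\int T\,d\nu$ and to the sum in (9). This proves (9).

Next, fix $\xi\in\mathbb R^{n_2}$ and sign vectors $\sigma_u\in\{\pm1\}^N$, and let $s_u(x)=\langle\sigma_u,x^A\rangle/R$. For $\zeta\in\mathbb R$, the vectors $(0,\zeta\sigma_u/R,0,\xi)$ all have length $\sqrt{\zeta^2+\|\xi\|^2}$ and flat directions. Write $s\chi(s)=\int\psi(\zeta)e^{\mathrm i\zeta s}d\zeta$ with $\psi$ rapidly decreasing. Integrating (9) against $\psi$ gives
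$$\Big|\sum_u\int s_u\,\chi(s_u)\,e^{\mathrm i\langle\xi,x^Y\rangle}d\nu_u\Big|\lessapprox\eta(1+\|\xi\|^2).$$
By (7) we may remove the factor $\chi(s_u)$, because $|s|(1-\chi(s))\le2(|s|-2)_+$. The sum then becomes $\sum_{u,j}\sigma_{uj}F_{uj}(\xi)$, where
$$F_{uj}(\xi)=\int\frac{x^A_j}R\,e^{\mathrm i\langle\xi,x^Y\rangle}d\nu_u .$$
Choosing the signs to match first the real parts and then the imaginary parts yields
$$\sum_{u,j}|F_{uj}(\xi)|\lessapprox\eta(1+\|\xi\|^2)\qquad\text{for all }\xi.\tag{10}$$

**Step Three.** Finally, we detect the missing points. Let $U_{uj}$ consist of the $y\in Y_j$ with $\|x^Y-y\|>1/4$ for all $x\in\Omega\cap X_u$. Each coreset point excludes at most one triple $(u,j,y)$, so $\sum_{u,j}|U_{uj}|\ge n/2$.

Let $\Psi_{uj}(\xi)=\sum_{y\in U_{uj}}e^{-\mathrm i\langle\xi,y\rangle}$, and let $\xi\sim\mathcal N(0,W^2I_{n_2})$ with $W=C\ell$. Then
$$\mathbb E\sum_{u,j}F_{uj}\Psi_{uj}=\sum_{u,j}\sum_{y\in U_{uj}}\int\frac{x_j^A}R\,e^{-W^2\|x^Y-y\|^2/2}d\nu_u.\tag{11}$$
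All terms coming from $P$ are nonnegative, and those with $x^Y=y$ sum to $\gtrapprox R^{z-1}$. By (8), the terms coming from $\Omega$ have total absolute value
$$\lessapprox NMe^{-W^2/32}(R^{z-1}+\eta)\le\varepsilon(R^{z-1}+\eta).$$

On the other hand, the choice of the clouds gives
$$\mathbb E|\Psi_{uj}|^{2q}\le q!\,M^q+M^{2q}e^{-W^2/8}\le2\,q!\,M^q .$$
There are $JN\le2^q$ pairs $(u,j)$, so $\mathbb E\max_{u,j}|\Psi_{uj}|^2\lesssim qM$. By (10) and Cauchy–Schwarz, the left side of (11) is $\lessapprox\eta\sqrt M$ in absolute value.

Hence $R^{z-1}\lessapprox\eta\sqrt M$, that is, $1\lessapprox\varepsilon\sqrt{NM}$. The hidden factors do not depend on $C_1$, so this is a contradiction for large $C_1$. Lemma 5 follows. $\square$

**Combining it All.**

*Proof of Theorem 2.* Let
$$N=\big\lfloor\min\{d/2,\ (k/6)^{2/(z+2)},\ \varepsilon^{-2}\ell^{-C_1}\}\big\rfloor .$$
If $N<23^2$ or $d\le C\ell^2$, then $\min\{d,d^*\}\lessapprox1$ and (5) suffices.

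Otherwise take $M=\lfloor\varepsilon^{-2}\ell^{-C_1}/N\rfloor$. The instance fits in $\mathbb R^d$, and $2(2J+1)\le k$. Lemmas 4 and 5 give
$$m_z(k,\varepsilon,d)\gtrsim kJM\gtrapprox kN^{z/2}\varepsilon^{-2}\gtrapprox\Phi.\qquad\square$$

## 6 Algorithm

### 6.1 Preprocessing and General Outline

Both constructions repeatedly remove a constant fraction of the points. Let $P$ have $n>k$ distinct points of positive weight. A *reduction with error $e$* is a reweighted subset of at most $0.95n$ points that is an $e$-coreset of $P$ without offset.

**Lemma 6.** *$P$ has a reduction with error $O\big(\sqrt{kd^{z/2}/n}\,\log^3n\big)$.*

**Lemma 7.** *If $d\ge3$ and $n\ge k(d\log n)^C$, then $P$ has a reduction with error $(d\log n)^{O(1)}(k/n)^{(d+3)/(2d)}$.*

*Proof of Theorems 3 and 4.* Apply the corresponding lemma as long as more than $m$ points remain. The sizes decrease geometrically, and both error bounds depend on $n$ as $n^{-\beta}\log^{O(1)}n$ with $\beta\ge1/2$. So the errors sum to at most a constant times the bound at $n=m$. For the stated sizes this sum is at most $\varepsilon/2$, and the composition is an $\varepsilon$-coreset. $\square$

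*Proof of Theorem 1.* The lower bound is Theorem 2. If $d\le\ell$, use Theorem 4 in dimension $\max\{d,3\}$. Otherwise $\varepsilon^{-2d/(d+3)}\asymp\varepsilon^{-2}$, and we use Theorem 3 if $d\le d^*$ and Theorem A if $d>d^*$. $\square$

The two lemmas share their preprocessing. Let $\mathcal A$ be an optimal solution, with centers $c_i$ and nonempty clusters $C_i$. Scale the weights so that $\mathrm{cost}(P,\mathcal A)=1$. For $p\in C_i$ define
$$b_i=(k\,w(C_i))^{-1/z},\qquad r(p)=\max\big\{\|p-c_i\|,\ b_i,\ (n\,w(p))^{-1/z}\big\}.$$
Then $\sum_pw(p)r(p)^z\le3$. So at least half of the points are *light*, meaning that
$$1/n\le w(p)r(p)^z\le6/n.$$
Only light points will change their weight.

For a solution $S$ and $p\in C_i$, let
$$D_i=\mathrm{dist}(c_i,S),\qquad u_S(p)=r(p)+D_i,\qquad L(S)=\sum_pw(p)u_S(p)^z .$$
The triangle inequality and the definition of $b_i$ give
$$\mathrm{dist}(p,S)\le u_S(p),\qquad1\le L(S)\lesssim\mathrm{cost}(P,S),\qquad\sum_i(D_i/b_i)^z\le kL(S).\tag{12}$$
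It therefore suffices to bound errors relative to $L(S)$.

Call $S$ *tame* if $L(S)\le n^2$. Tame solutions have $D_i\le n^3b_i$ for all $i$. If $S$ is not tame, Hölder's inequality gives
$$\sum_pw(p)r(p)u_S(p)^{z-1}\le3L(S)^{1-1/z}\le3L(S)/n.\tag{13}$$

### 6.2 Small Clustering Nets

**Lemma 8.** *Let $n^{-2}\le\alpha\le1/2$. The tame solutions can be partitioned into $\exp(O(k\min\{d,\alpha^{-2}\}\log^2n))$ classes with the following property. If $S,S'$ are in the same class, $p\in C_i$ and $x\in\{p,c_i\}$, then*
$$|\mathrm{dist}(x,S)-\mathrm{dist}(x,S')|\lesssim\alpha\,u_S(p).$$
*In particular, $u_{S'}(p)\lesssim u_S(p)$ and $|\mathrm{cost}(x,S)-\mathrm{cost}(x,S')|\lesssim\alpha\,u_S(p)^z$.*

*Proof.* Treat each $c_i$ as an additional point with $r(c_i)=b_i$. Let $f$ be the identity or the map of Theorem B for $P\cup\mathcal A$, whichever has the smaller target dimension $d'$.

The *type* of a center $s$ records which of the inequalities
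$$\|f(x)-f(s)\|\le j\alpha\,r(x),\qquad x\in P\cup\mathcal A,\quad1\le j\le Cn^3/\alpha,$$
hold. These $n^{O(1)}$ inequalities are affine in $(f(s),\|f(s)\|^2)\in\mathbb R^{d'+1}$, so there are $n^{O(d')}$ types. Put two solutions in the same class if they have the same set of types.

For tame $S$ we have $\mathrm{dist}(x,S)\le2n^3r(x)$, so the class determines $\mathrm{dist}(f(x),f(S))$ to within $\alpha r(x)$. This distance is within a factor $1+\alpha$ of $\mathrm{dist}(x,S)$. $\square$

### 6.3 Chaining (Proof of Lemma 6)

Give each light point the weight $(1+\sigma_p)w(p)$, with independent uniform signs $\sigma_p$. For light $p\in C_i$, put
$$v^S_p=w(p)\big(\mathrm{cost}(p,S)-D_i^z\big).$$
The error for $S$ is
$$\langle\sigma,v^S\rangle+\sum_iD_i^z\sum_{p\in C_i\text{ light}}\sigma_pw(p).$$
A light point of $C_i$ has $w(p)\le6k\,w(C_i)/n$. By (1), the largest ratio of an inner sum to $w(C_i)$ has expected absolute value $O(\sqrt{k\log n/n})$. As $\sum_iw(C_i)D_i^z\le L(S)$, this controls the second term.

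For the first term, note that $|v_p^S|\lesssim w(p)r(p)u_S(p)^{z-1}$. By (13), we need only consider tame solutions. Fix a power of two $L$ and consider those with $L\le L(S)<2L$.

For $h=1,\dots,\lceil\log n\rceil$, apply Lemma 8 with $\alpha=2^{-h}$. Choose one representative from each class among these solutions, and let $S_h$ represent $S$. Set $v^{S_0}=0$. Abbreviating $r=r(p)$ and $u=u_S(p)$, we have for every $h\ge0$
$$|v^S_p-v_p^{S_h}|\lesssim w(p)\min\{\alpha u^z,\ ru^{z-1}\}\le w(p)\,\alpha^{1-z/2}\,r^{z/2}u^{z/2}.$$
The last step takes the geometric mean with weights $1-z/2$ and $z/2$. Since the points are light,
$$\|v^S-v^{S_h}\|^2\lesssim\alpha^{2-z}L/n .$$
The same bound holds for the link $v^{S_h}-v^{S_{h-1}}$. By (1) and Lemma 8,
$$\mathbb E\max_S|\langle\sigma,v^{S_h}-v^{S_{h-1}}\rangle|\lesssim\sqrt{\frac{kL\min\{d,\alpha^{-2}\}\,\alpha^{2-z}}n}\,\log n\le L\sqrt{\frac{kd^{z/2}}n}\,\log n.$$
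At the last level, $\|v^S-v^{S_h}\|_1\lesssim L/n$.

Summing over the $O(\log n)$ values of $h$ and of $L$ bounds the expected maximum relative error as claimed. Fix signs that attain this bound. Negating all of them preserves the absolute error, so we may assume that at least half of the light points receive weight zero. $\square$

### 6.4 A Structural Lemma

For a function $f$ and a finite set $G$, let
$$\mathrm{dev}_f(G)=\min_{A\text{ affine}}\ \max_{x\in G}|f(x)-A(x)|.$$
This is a seminorm in $f$. From now on, $d\ge3$ and $q=2d+6$.

**Lemma 9.** *Among any $t\ge2q$ points in the unit ball of $\mathbb R^d$, there are disjoint groups of $q$ points each, covering at least half of the points, such that every group has diameter $\lesssim t^{-1/d}$ and every convex $1$-Lipschitz function $f$ satisfies*
$$\sum_G\mathrm{dev}_f(G)\lesssim t^{1-2/d}\log^2t.$$

*Proof.* For such an $f$, fix subgradients $\nabla f$ and let
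$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge0.$$
We start with a covering fact. For $0<s\le1$, the unit ball splits into at most $(9/s)^d$ parts such that, within each part,
$$\|x-y\|\le s\qquad\text{and}\qquad D_f(x,y)\le s^2/2.\tag{14}$$
Indeed, $T(x)=x+\nabla f(x)$ takes values in the ball of radius $2$, which splits into that many sets of diameter at most $s$. Take their preimages and use
$$\|T(x)-T(y)\|^2\ge\|x-y\|^2+2D_f(x,y)+2D_f(y,x).$$

Let $h=9(2q/t)^{1/d}\asymp t^{-1/d}$. If $h\ge1$, any grouping works. Otherwise let $I=\lceil\log(1/h)\rceil$, and let $\gamma$ range over $h^2,2h^2,\dots,2^{I-1}h^2$.

We may normalize $f(0)=0$. By (14) with $s=\sqrt\gamma$, the function $f$ is within $\gamma/2$ on the ball of a maximum of $(9/\sqrt\gamma)^d$ of its tangent planes. Rounding the coefficients gives a family $\mathcal F_\gamma$ of convex $1$-Lipschitz functions that approximates every such $f$ within $\gamma$. Since $(9/\sqrt\gamma)^d=\frac t{2q}(h^2/\gamma)^{d/2}$,
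$$\log|\mathcal F_\gamma|\lesssim(9/\sqrt\gamma)^d\,d\log t\lesssim th^2\log t/\gamma .$$

We choose the groups one at a time, while at least $t/2$ points remain. Give $\varphi\in\mathcal F_\gamma$ weight $2^j$, where $j$ counts the groups chosen so far with $\mathrm{dev}_\varphi(G)>\gamma$. Let $\mathbb E_\gamma$ denote the weighted average over $\mathcal F_\gamma$, and put
$$\bar f=\frac1I\sum_\gamma\mathbb E_\gamma\varphi,$$
with subgradients averaged in the same way. This function is convex and $1$-Lipschitz.

Apply (14) to $\bar f$ with $s=h$. There are at most $t/(2q)$ parts, so one contains $q$ remaining points. They form the next group $G$, which has diameter at most $h$. For any $y\in G$,
$$\mathbb E_\gamma\,\mathrm{dev}_\varphi(G)\le\sum_{x\in G}\mathbb E_\gamma D_\varphi(x,y)\le I\sum_{x\in G}D_{\bar f}(x,y)\le Iqh^2 .$$
By Markov's inequality, the total weight of $\mathcal F_\gamma$ grows by a factor of at most $1+Iqh^2/\gamma$.

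There are at most $t/q$ steps. So in the end each $\varphi\in\mathcal F_\gamma$ has deviation above $\gamma$ on at most
$$\log|\mathcal F_\gamma|+2Ith^2/\gamma\lesssim th^2\log t/\gamma$$
groups. The same bound holds for the number of groups with $\mathrm{dev}_f(G)>2\gamma$. As $\mathrm{dev}_f(G)\le h$ always, summing over $\gamma$ gives $\sum_G\mathrm{dev}_f(G)\lesssim th^2\log^2t$. $\square$

A convex Lipschitz function on a convex set extends convexly to $\mathbb R^d$ with the same Lipschitz constant. So the lemma applies to functions that are convex only on the convex hull of the points.

### 6.5 Proof of Lemma 7

In this section, $\lessapprox$ hides a factor $(d\log n)^{O(1)}$.

**Cubes and leaves.** The *scale* of $p$ is the power of two $\rho$ with $r(p)<\rho\le2r(p)$. Let $\kappa\asymp d\log n$ be a sufficiently large power of two, and apply one random shift to all dyadic grids.

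Call $p$ *padded* if, for every power of two $s\in[\rho/(4n^2),\kappa\rho]$, it is at distance at least $s/\kappa$ from the hyperplanes of the grid of spacing $s$. Each of these $O(\log n)$ conditions fails with probability at most $2d/\kappa$. Fix a shift for which at least $n/4$ points are light and padded. We work only with these points.

Assign a point $p$ of scale $\rho$ to the grid *cube* of side $\kappa\rho$ that contains it. This cube contains the ball of radius $r(p)$ around $p$.

Bisect each cube recursively, cycling through the coordinates. Stop when a box has at most $n/k$ assigned points or its longest side is at most $\rho/n^2$. Call the resulting boxes *leaves*. The depth is $\lessapprox1$, and in a cube with $t$ points at most $kt/n$ boxes are split at each depth. Hence
$$\text{a cube with $t$ points has }\lessapprox1+kt/n\text{ leaves.}\tag{15}$$

Call $p\in C_i$ *inner* if $r(p)\le n^5b_i$, and *outer* otherwise. The inner points of $C_i$ have $O(\log n)$ scales, and their cubes all contain $c_i$. So only $O(k\log n)$ cubes have inner points.

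**Groups and sampling.** In each leaf with at least $2q$ points, form groups by Lemma 9, after rescaling. Collect the outer points of all other leaves arbitrarily into *loose* groups of size $q$. By (15), those leaves hold only $\lessapprox k$ inner points. So the groups cover at least $n/10$ points.

For a group $G$, consider the nonnegative weights on $G$ that give the same weighted sums as $w$ to the $d+3$ functions
$$1,\quad p_1,\ \dots,\ p_d,\quad r(p)^z,\quad\mathrm{cost}(p,\mathcal A).$$
They form a polytope whose vertices have at most $d+3=q/2$ nonzero entries. Independently for each group, choose a random vertex $w'$ with expectation $w$. This removes at least $n/20$ points. Preserving the sum of $r(p)^z$ ensures that $w'(p)\le6q\,w(p)$.

The error for $S$ is the sum of the independent centered variables
$$Z_G=\sum_{p\in G}(w'(p)-w(p))\,\mathrm{cost}(p,S).$$

**Claim.** *Every tame $S$ satisfies $\sum_G\|Z_G\|_\infty^2\lessapprox\frac{L(S)}n\,(k/n)^{3/d}$.*

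*Proof.* An outer point has $\mathrm{dist}(p,S)\le\mathrm{dist}(p,\mathcal A)+r(p)/n^2$. Call it *affected* if
$$\mathrm{dist}(p,S)<\mathrm{dist}(p,\mathcal A)-r(p)/n^2.$$
The center $s$ serving an affected point lies in that point's cube, and satisfies $r(p)/n^2<\mathrm{dist}(s,\mathcal A)\le2r(p)$. So each center affects points in $O(\log n)$ cubes.

Call a cube *active* if it has an inner or an affected point. There are $O(k\log n)$ active cubes. By (15) they have $\lessapprox k$ leaves, which we also call active.

If a group consists of unaffected outer points, then $|Z_G|\lessapprox n^{-3}$, because $\mathrm{cost}(\cdot,\mathcal A)$ is preserved. Only $\lessapprox k$ loose groups contain an affected point, and each has $|Z_G|\lessapprox1/n$. Together these groups contribute $\lessapprox k/n^2$, which is within the claimed bound as $d\ge3$.

It remains to treat the groups of an active leaf $Q$. Let it have scale $\rho$, longest side $e$, midpoint $o$ and $t$ points. By the stopping rule,
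$$e^2t^{1-3/d}\lessapprox\rho^2(n/k)^{1-3/d}.$$
Write $F=\mathrm{cost}(\cdot,S)$. Since affine functions are preserved,
$$|Z_G|\le2w(G)\,\mathrm{dev}_F(G)\lessapprox\mathrm{dev}_F(G)/(n\rho^z).$$
It therefore suffices to find numbers $\mu_Q$ such that
$$\sum_{G\text{ in }Q}\mathrm{dev}_F(G)^2\lessapprox\mu_Q\,\rho^{2z}(n/k)^{1-3/d}\qquad\text{and}\qquad\sum_{Q\text{ active}}\mu_Q\lessapprox kL(S).\tag{16}$$

*The case $z=2$.* Let $\lambda=1+\min_iD_i/\rho$, where $i$ ranges over the clusters with a point assigned to the cube of $Q$. Both $\|x-o\|^2$ and $\|x-o\|^2-F(x)$ are convex, with Lipschitz constant $\lessapprox\lambda\rho$ on $Q$. By Lemma 9,
$$\sum_G\mathrm{dev}_F(G)\lessapprox\lambda\rho e\,t^{1-2/d},\qquad\max_G\mathrm{dev}_F(G)\lessapprox\lambda\rho e\,t^{-1/d}.$$
Multiplying gives the first part of (16) with $\mu_Q=\lambda^2$.

A cube with an inner point of $C_i$ has $\lambda\le1+D_i/b_i$, and every other active cube has $\lambda\le2$. By (12), the sum of $\lambda^2$ over active cubes is $\lessapprox kL(S)$. Also, every point $p$ of a cube has $\lambda^2/n\le w(p)u_S(p)^2$. Together with (15), these two facts give the second part of (16).

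*The case $z=1$.* Order the centers arbitrarily. Let $\delta(s)$ be the distance from $s$ to the nearest earlier center, with $\delta=\infty$ for the first. Put $S_\rho=\{s:\delta(s)\ge\rho/n^3\}$. Every center is within $k\rho/n^3\le\rho/n^2$ of $S_\rho$. So we may replace $F$ by $\mathrm{dist}(\cdot,S_\rho)$ in (16), at a negligible additive cost.

Let $\mu_Q=1+|S_\rho\cap Q|$ and
$$\Psi(x)=\frac\kappa e\|x-o\|^2+\sum_{s\in S_\rho\cap Q}\|x-s\| .$$
By padding, a center $s\notin Q$ is at distance at least $e/(2\kappa)$ from the convex hull of the points of $Q$. On that hull, the Hessian of $\|x-s\|$ has norm at most $2\kappa/e$. Hence $\Psi-\|x-s\|$ is convex on the hull for every $s\in S_\rho$, and so is the maximum $\Psi-F$.

Both $\Psi$ and $\Psi-F$ have Lipschitz constant $\lessapprox\mu_Q$, while $F$ is $1$-Lipschitz. By Lemma 9,
$$\sum_G\mathrm{dev}_F(G)\lessapprox\mu_Q\,e\,t^{1-2/d},\qquad\max_G\mathrm{dev}_F(G)\lessapprox e\,t^{-1/d}.$$
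This gives the first part of (16).

All centers of $S_\rho\cap Q$ except the earliest satisfy $\rho/n^3\le\delta(s)\le\mathrm{diam}(Q)\le n\rho$. A center satisfies this at $O(\log n)$ scales, and lies in at most one leaf per scale. So $\sum_Q\mu_Q\lessapprox k$ over the active leaves. $\square$

**Conclusion.** Choose a representative of each class of Lemma 8 with $\alpha=n^{-2}$. The logarithm of their number is $\lessapprox k$. By the claim, Hoeffding's inequality and a union bound, some outcome $w'$ satisfies
$$\Big|\sum_GZ_G\Big|\lessapprox L(S)\,(k/n)^{(d+3)/(2d)}$$
for all representatives. Within a class, $L$ changes by a constant factor and the error changes by $\lessapprox L(S)/n^2$. So the bound holds for all tame solutions.

Finally, let $S$ be a solution that is not tame. A group inside a leaf has diameter $\lessapprox\rho$ and keeps its total weight. Therefore
$$|Z_G|\lessapprox\sum_{p\in G}w(p)r(p)u_S(p)^{z-1},$$
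and by (13) these groups contribute $\lessapprox L(S)/n$ in total. The outer points of $C_i$ have total weight at most $3(n^5b_i)^{-z}$. By (12), the loose groups contribute
$$\lessapprox\sum_{p\text{ outer}}w(p)u_S(p)^z\lesssim1+kL(S)/n^5\lesssim L(S)/n .$$
Since $1/n\le(k/n)^{(d+3)/(2d)}$, Lemma 7 follows. $\square$
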